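\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks[4]

\title{Sharp Efficiency Bounds for Inverse Norm Weighted Location Tests\\ under Angular Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a normal scale mixture $\theta+vZ$ with $Z\sim N(0,\Sigma)$, inverse norm weights multiply the efficiency of the high-dimensional spatial-sign test by $\rho=\E v^{-2}/(\E v^{-1})^2$. The sign test needs only symmetric directions, while the weighted test also restricts how the radius depends on the direction. We determine how much of the factor $\rho$ any test can keep without this restriction. Suppose that $\E v^{-2}<\infty$ and $\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$, and let $n,p\to\infty$ at any rates. Against local alternatives of given Euclidean norm, the best maximin efficiency relative to the sign test is exactly $\sqrt{2\rho-1}$ if the level must hold for all independent observations with symmetric directions. It is $\sqrt\rho$ if the directions are only symmetric given the past observations, and $1$ if the radii are unrestricted. Explicit tests approach these values, with finite-sample size bounds that need no moment conditions. For independent observations the optimal weight of a pair is a sum of inverse norms, not a product. Alternatives measured in the maximum norm behave differently. If $\log p=o(n)$, the marginal scales are asymptotically equal and $\|\Sigma\|_{\op}=o(\tr\Sigma)$, an exactly valid test keeps the whole factor $\rho$ in the detection threshold in the first two settings. For $\Sigma=I_p$ this threshold is sharp, and no gain is possible in the third setting.
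\end{abstract}

\section{Introduction}

Tests for a high-dimensional location parameter usually belong to one of two families. Sum-type tests, such as those of \citet{BS} and \citet{CQ}, accumulate many small shifts. Max-type tests, such as that of \citet{CLX}, look for a few large ones. Both lose power under heavy tails when they are built on sample means.

Spatial signs address this loss by keeping only the direction of each observation. Sum-type sign tests were developed by \citet{WPL}, \citet{PV} and \citet{FS}, and a max-type version by \citet{LFZW}. Their null distributions involve the directions alone. The radius may therefore depend on the direction in any way, as in the skewed models with elliptical directions of \citet{Ra}.

The radii do carry information. \citet{FLM} weighted each sign by the inverse of its radius and showed that this is the best weighted sum-type test under ellipticity. \citet{YZF} found the same weight to be best for the max-type test and combined the two statistics. For both, the efficiency relative to the unweighted sign test is $\rho=\E R^{-2}/(\E R^{-1})^2$, where $R$ is the radius. This number can be arbitrarily large.

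The weighted tests, however, need the weighted signs to be centered, and symmetry of the directions does not imply this. Recent work on calibration, including \citet{ZF} and \citet{ZZF}, assumes elliptical or central symmetry; see \citet{Fe} for a survey. \citet{ZhF} test for dependence between radius and direction. To our knowledge it has been open whether the radii can improve on the sign test when such dependence is allowed under the null hypothesis, and by how much.

We answer both questions for normal scale mixture alternatives with $\E v^{-2}<\infty$. The best efficiencies relative to the sign test, among all tests, are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
& The level is required whenever & Euclidean norm & Maximum norm\\
\midrule
$\N_0$ & observations are independent and centrally symmetric & $\rho$ & $\rho$\\
$\N_1$ & observations are independent, with symmetric directions & $\sqrt{2\rho-1}$ & $\rho$\\
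$\N_2$ & directions are symmetric given past observations & $\sqrt{\rho}$ & $\rho$\\
$\N_3$ & directions are symmetric given past directions & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The first column of efficiencies refers to local alternatives and requires $\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$, with no relation between $n$ and $p$. The second refers to the detection threshold for $\Sigma=I_p$ and $\log p=o(n)$. Its achievability part holds for more general $\Sigma$.

The middle two rows are the main results. They show that the spatial-sign test can be improved by an unbounded factor without assuming anything about how each radius depends on its own direction. They also show that, when $\rho>1$, every test with the local power of the inverse norm sum test has size tending to one over $\N_1$. Thus the common optimality of one weight for sum-type and max-type tests, found by \citet{YZF}, does not extend to this null hypothesis. The outer rows serve as benchmarks. The first reduces to Gaussian sequence theory \citep{IS} once the scales are revealed. The last is close to the optimality of the Rayleigh test among invariant tests of uniformity \citep{CPV}.

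Several of our tools come from elsewhere. A statistic whose null mean is unknown can still indicate where to look for a signal. This idea underlies inference with weak instruments \citep{Mo}. Our additive statistic is analogous to the combinations of jackknife statistics in \citet{LWZ}, and its variance estimator has the form used by \citet{MO}. Selecting on one part of a sample and testing on the other goes back to \citet{Cox}; see \citet{KR} for high-dimensional means and \citet{CR} for martingale versions of quadratic statistics. The sign prior in our lower bound is classical \citep{IS}. The new ingredients are the least favorable null laws, in which the radii imitate part of a location shift, and the tests that match them.

Section 2 defines the null hypotheses and treats the max-type test. Section 3 gives the lower bound for sum-type tests, the tests that attain it, and a maxsum combination. Section 4 concludes, and the Appendix contains the proofs.

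{\it Notations}: We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The variable $\xi$ is standard normal, $\Phi$ is its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$. A random vector is symmetric if it has the same law as its negative. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$. Tests may be randomized.

\section{Max-type test}

\subsection{Model and null hypotheses}

We observe $X_1,\dots,X_n\in\mathbb R^p\setminus\{0\}$, with radii $R_i=\|X_i\|$ and directions $U_i=X_i/R_i$. Consider four sets of joint laws:
\begin{align*}
\N_0&:\ \text{the $X_i$ are independent and each $X_i$ is symmetric};\\
\N_1&:\ \text{the $X_i$ are independent and each $U_i$ is symmetric};\\
\N_2&:\ \text{each $U_i$ is symmetric given $X_1,\dots,X_{i-1}$};\\
\N_3&:\ \text{each $U_i$ is symmetric given $U_1,\dots,U_{i-1}$}.
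\end{align*}
Then $\N_0\subset\N_1\subset\N_2\subset\N_3$. Each states that the origin is a center of angular symmetry, which need not be the mean. The class $\N_2$ allows volatility that responds to both past returns and the current direction. In $\N_3$ the radii may also depend on future directions. A test $\phi$ has level $\alpha$ over $\N_k$ if $\sup_{P\in\N_k}\E_P\phi\le\alpha$.

Power is evaluated in the following model, which contains all the distributions in the efficiency table and simulations of \citet{YZF}.

\begin{assumption}\label{a1}
Under the alternative, $X_i=\theta+v_iZ_i$, where $Z_i\sim N(0,\Sigma)$ and $v_i\sim G$ are all independent. The matrix $\Sigma$ is positive definite, and $G$ is a fixed law on $(0,\infty)$ with $\E v^{-2}<\infty$.
\end{assumption}

We write $\E_\theta$ for expectation in this model, and put
\[
s=1/v,\qquad a=\E s,\qquad \rho=\E s^2/a^2\ge1 .
\]

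The model of \citet{YZF} is $X=\theta+v\Gamma W$, where $W$ is symmetric and $v$ is required to be independent only of the spatial sign of $W$. Its null laws belong to $\N_1$, but not necessarily to $\N_0$. The distinction matters.

\begin{example}\label{ex}
Let $W\sim N(0,I_p)$, let $d$ be the median of $\|W\|$, and set
\[
X=vW,\qquad v^{-1}=1+\tfrac12\,\mathrm{sign}(\|W\|-d)\,\mathrm{sign}(W_1).
\]
Since $\mathrm{sign}(\|W\|-d)$ is a fair sign independent of $U=W/\|W\|$, so that $v$ is independent of $U$, this law is in that model. The vector $\mu=\E(U/R)$ has first coordinate
\[
\mu_1=-\tfrac12\,\E\big(|W_1|/\|W\|\big)\;\E\big|\|W\|^{-1}-d^{-1}\big|\le-cp^{-3/2}
\]
for some $c>0$ and all large $p$, by Fatou's lemma and $\|W\|-d\to N(0,1/2)$ in law. Also $\|\E(UU^\top/R^2)\|_{\op}=O(p^{-2})$. With the marginal scales known, the inverse norm sum statistic $\binom n2^{-1}\sum_{i<j}U_i^\top U_j/(R_iR_j)$ thus has mean $\|\mu\|^2\ge c^2p^{-3}$ and variance $O(n^{-2}p^{-3}+n^{-1}p^{-2}\|\mu\|^2)$. Its nominal critical value is $O(n^{-1}p^{-3/2})$. Hence its rejection probability tends to one if $n/p^{3/2}\to\infty$.
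\end{example}

\subsection{Weighted max-type test procedure}

Fix a truncation level $L\ge1$. The first $n_0=\lceil\sqrt n\rceil$ observations form a pilot sample, which normalizes the weights:
\begin{equation}\label{w}
\hat\kappa=\frac1{n_0}\sum_{i\le n_0}R_i^{-1},\qquad w_i=\min\{(\hat\kappa R_i)^{-1},L\}.
\end{equation}
Let $n_1=\lceil n/\sqrt{\log p}\,\rceil$ and $\chi_L(x)=\max\{-L,\min(x,L)\}$. The test has two steps.
\begin{enumerate}
\item Compute $S_j=\sum_{n_0<i\le n-n_1}w_i\chi_L(\sqrt p\,U_{ij})$ for $j\le p$. Let $\hat\jmath$ be the first maximizer of $|S_j|$, and let $\hat\epsilon\in\{-1,1\}$ be the sign of $S_{\hat\jmath}$.
\item Apply the exact one-sided level-$\alpha$ sign test to the values $\hat\epsilon X_{i\hat\jmath}$, $i>n-n_1$. Zeros are given independent fair signs.
\end{enumerate}
Call this test $\phi_{MAX}$, and let $\phi^0_{MAX}$ be its version with all $w_i=1$. Here and below, a test does not reject if $n$ or $p$ is too small for it to be defined. Put
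\[
\Theta_\infty(r)=\Big\{\theta:\ na^2\max_j\theta_j^2/\Sigma_{jj}=2r\log p\Big\},\qquad r>0 .
\]

\begin{assumption}\label{a2}
$\log p=o(n)$, $\|\Sigma\|_{\op}=o(\tr\Sigma)$, and $\max_j\Sigma_{jj}/\min_j\Sigma_{jj}\to1$.
\end{assumption}

\begin{theorem}\label{tmax}
(i) For all $n,p,L$, the test $\phi_{MAX}$ has level $\alpha$ over $\N_2$, and $\phi_{MAX}^0$ has level $\alpha$ over $\N_3$.

(ii) Suppose Assumptions \ref{a1} and \ref{a2} hold. If $r>1/\rho$ and $L$ is large enough, depending on $G$ and $r$, then $\inf_{\Theta_\infty(r)}\E_\theta\phi_{MAX}\to1$. The same holds for $\phi^0_{MAX}$ if $r>1$.

(iii) Suppose Assumption \ref{a1} holds with $\Sigma=I_p$, and $\log p=o(n)$. If $r<1/\rho$, every sequence of tests of level $\alpha$ over $\N_0$ satisfies $\limsup\inf_{\Theta_\infty(r)}\E_\theta\phi\le\alpha$. If $r<1$, the same holds for tests of level $\alpha$ over $\N_3$.
\end{theorem}

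The factor $2\log p$ in the threshold is the cost of finding the right coordinate. Once that coordinate is found, a vanishing fraction of the sample suffices to confirm it. The radii are used only in the search, where a bias cannot affect the level.

\section{Weighted maxsum test}

\subsection{A lower bound for sum-type testing}

Dense alternatives allow no such separation of search and confirmation. We consider
\[
\Theta_2(t)=\Big\{\theta:\ na^2\|\theta\|^2=t\sqrt{2\tr(\Sigma^2)}\Big\},\qquad t>0 .
\]

\begin{assumption}\label{a3}
$\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$.
\end{assumption}

In this parametrization the local power of the spatial-sign test is $\Phi(-z_\alpha+t)$, and that of the inverse norm sign test is $\Phi(-z_\alpha+\rho t)$. Since $t$ is proportional to $n$, the coefficient of $t$ is an asymptotic relative efficiency. Define
\[
e_0=\rho,\qquad e_1=\sqrt{2\rho-1},\qquad e_2=\sqrt\rho,\qquad e_3=1 .
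\]

\begin{theorem}\label{tlow}
Suppose Assumptions \ref{a1} and \ref{a3} hold, and let $k\in\{0,1,2,3\}$. Every sequence of tests with $\limsup\sup_{P\in\N_k}\E_P\phi\le\alpha$ satisfies
\[
\limsup\ \inf_{\theta\in\Theta_2(t)}\E_\theta\phi\le\Phi(-z_\alpha+e_kt)\qquad\text{for every }t>0 .
\]
The tests may depend on $G$, $\Sigma$ and $t$. For $k=1$ it suffices to impose the level on i.i.d.\ laws with elliptical directions.
\end{theorem}

The laws used for $k=1$ are close to the model itself. They have the form $X=vZ$, with $v\sim G$ and $Z\sim N(0,\Sigma')$, where $\Sigma'-\Sigma$ has rank one and norm $O(\|\Sigma\|_F/n)$. The only other change is that $v$ and $Z$ are dependent.

\begin{corollary}\label{csize}
Under Assumptions \ref{a1} and \ref{a3}, let $e>e_k$. If a sequence of tests satisfies
$\liminf\inf_{\Theta_2(t)}\E_\theta\phi\ge\Phi(-z_\alpha+et)$ for every $t>0$, then $\sup_{P\in\N_k}\E_P\phi\to1$.
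\end{corollary}

Indeed, otherwise the size is at most some $\alpha'<1$ along a subsequence. Theorem \ref{tlow} then gives $-z_\alpha+et\le-z_{\alpha'}+e_kt$ for all $t$, which is false.

\begin{remark}
The constants have a simple origin. The log-likelihood ratio weights a pair $i<j$ by $s_is_j$. With $m=s-a$,
\[
s_is_j=a^2+a\,m_i+a\,m_j+m_im_j .
\]
The four terms are orthogonal, with squared norms $a^4$ times $1$, $\rho-1$, $\rho-1$ and $(\rho-1)^2$. Laws in $\N_1$ can imitate the last term, laws in $\N_2$ the last two, and laws in $\N_3$ the last three. The remaining terms have total squared norm $a^4e_k^2$.
\end{remark}

\subsection{Sum-type tests that attain the bound}

Let $I=\{n_0+1,\dots,n\}$ and $N=n-n_0$. With the weights (\ref{w}), define
\[
T_k=\sum_{i<j;\ i,j\in I}h_k(w_i,w_j)\,U_i^\top U_j,
\]
where
\[
h_0(x,y)=xy,\qquad h_1(x,y)=x+y-1,\qquad h_2(x,y)=x,\qquad h_3(x,y)=1 .
\]
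Thus $T_0$ is a truncated inverse norm statistic and $T_3$ is the spatial-sign statistic. The statistic $T_2$ weights only the earlier member of each pair.

The null classes contain laws for which no normal approximation holds. Each test therefore includes checks, governed by a constant $\delta\in(0,1)$, which screen such laws out.

For $k\in\{0,2,3\}$ and $j\in I$, put
\[
D_j=\sum_{i\in I,\ i<j}h_k(w_i,w_j)U_i^\top U_j,\qquad
\hat\sigma^2=\frac{N(N-1)}{n_0(n_0-1)}\sum_{i<j\le n_0}h_k^2(w_i,w_j)(U_i^\top U_j)^2 .
\]
The test $\phi_k$ rejects when $\hat\sigma>0$ and
\begin{equation}\label{testk}
T_k>z_\alpha\hat\sigma,\qquad \max_j|D_j|\le\delta\hat\sigma,\qquad\Big|\sum_jD_j^2-\hat\sigma^2\Big|\le\delta\hat\sigma^2 .
\end{equation}

For $k=1$, let $A$ be the matrix indexed by $I$ with zero diagonal and $A_{ij}=U_i^\top U_j$ for $i\ne j$. Put
\[
g_i=2w_i-1,\qquad H_j=\sum_{i}g_iA_{ij},\qquad \hat V=\sum_jH_j^2+\sum_{i,j}g_ig_jA_{ij}^2 .
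\]
Note that $\sum_jH_j=2T_1$. The test $\phi_1$ rejects when
\begin{equation}\label{test1}
0<\|A\|_F^2\le\hat V,\qquad 2T_1>z_\alpha\hat V^{1/2},\qquad L^2\|A\|_{\op}\le\delta^3\|A\|_F,\qquad\max_jH_j^2\le\delta^2\hat V .
\end{equation}

\begin{theorem}\label{tsize}
There is an absolute constant $C_0$ such that, for all $n,p,L,\delta,\alpha$ and $k$,
\[
\sup_{P\in\N_k}\E_P\phi_k\le\alpha+C_0\delta^{1/4}.
\]
\end{theorem}

\begin{theorem}\label{tpow}
Suppose Assumptions \ref{a1} and \ref{a3} hold. Fix $\delta$, and fix $L$ large enough, depending only on $G$. Then, uniformly over $\theta\in\Theta_2(t)$,
\[
\E_\theta\phi_k\to\Phi(-z_\alpha+e_{k,L}t),\qquad
e_{k,L}=\frac{\E\{h_k(\bar w_1,\bar w_2)s_1s_2\}}{a^2\{\E h_k^2(\bar w_1,\bar w_2)\}^{1/2}},
\]
where $\bar w_i=\min(s_i/a,L)$. Moreover, $e_{k,L}\to e_k$ as $L\to\infty$.
\end{theorem}

Run $\phi_k$ at nominal level $\alpha-C_0\delta^{1/4}$, and take $\delta$ small and $L$ large. Together with Theorem \ref{tlow}, this identifies the maximin power.

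\begin{corollary}\label{cmain}
Under Assumptions \ref{a1} and \ref{a3}, for $k\in\{0,1,2,3\}$ and $t>0$,
\[
\sup_{\phi\ \mathrm{of\ level}\ \alpha\ \mathrm{over}\ \N_k}\ \inf_{\theta\in\Theta_2(t)}\E_\theta\phi\ \longrightarrow\ \Phi(-z_\alpha+e_kt).
\]
\end{corollary}

Table \ref{tab} evaluates the constants. Since $e_0^2-e_1^2=(\rho-1)^2$, the additive weight keeps most of the gain when $\rho$ is close to one. For large $\rho$ it keeps a factor of order $\sqrt\rho$.

\begin{table}[ht]
\centering
\caption{Best efficiency relative to the spatial-sign test against dense alternatives. Under $MN(\gamma,\sigma)$, $v=\sigma$ with probability $\gamma$ and $v=1$ otherwise.}\label{tab}
\begin{tabular}{lccccc}
\toprule
& $t_4$ & $t_3$ & $MN(0.2,10)$ & $MN(0.5,10)$ & $MN(0.9,10)$\\
\midrule
$\N_0$: $\rho$ & 1.13 & 1.18 & 1.19 & 1.67 & 3.02\\
$\N_1$: $\sqrt{2\rho-1}$ & 1.12 & 1.16 & 1.18 & 1.53 & 2.24\\
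$\N_2$: $\sqrt\rho$ & 1.06 & 1.09 & 1.09 & 1.29 & 1.74\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Weighted maxsum test}

Theorem \ref{tmax}(ii) holds at every fixed level, so the max-type test needs only a small share of $\alpha$. Reject when either $\phi_{MAX}$ rejects at level $\delta$ or $\phi_k$ rejects at nominal level $\alpha-\delta-C_0\delta^{1/4}$. For $k=3$, use $\phi^0_{MAX}$ in place of $\phi_{MAX}$. The union bound gives the following.

\begin{corollary}
This test has level $\alpha$ over $\N_k$ for all $n$ and $p$. Suppose Assumption \ref{a1} holds, and fix $t>0$, $\varepsilon>0$ and $r>1/\rho$ (or $r>1$ if $k=3$). For small $\delta$ and large $L$, its minimal power on $\Theta_2(t)$ is eventually at least $\Phi(-z_\alpha+e_kt)-\varepsilon$ under Assumption \ref{a3}. Its minimal power on $\Theta_\infty(r)$ tends to one under Assumption \ref{a2}.
\end{corollary}

\section{Conclusion}

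We have found how much of the inverse norm gain remains when symmetry is required only of the directions. At normal scale mixtures, and under the stated conditions on $\Sigma$, max-type testing keeps the factor $\rho$. Sum-type testing keeps exactly $\sqrt{2\rho-1}$ for independent observations and $\sqrt\rho$ for sequentially symmetric directions.

The results have three limitations. The power statements assume Gaussian $Z$ and a fixed scale law, although the size bounds assume neither. The tests are not invariant to coordinatewise rescaling. Rescaling by a diagonal matrix computed from the directions of additional initial observations preserves the size bounds, but we have not analyzed the resulting power. Finally, the constants in (\ref{testk}) and (\ref{test1}) are chosen for the proofs, and we make no claim about performance at moderate sample sizes.

\section{Appendix}

Multiplying all the data by a constant changes neither the tests nor the null classes. We therefore take $\tr\Sigma=1$, except in the proof of Theorem \ref{tmax}(iii). Write $\tau=\|\Sigma\|_F$ and $\lambda=\|\Sigma\|_{\op}$, and let $\lambda_l$ be the eigenvalues of $\Sigma$. Since $\tau^2\le\lambda$, Assumption \ref{a3} gives $\lambda=o(\tau)$ and $\lambda\to0$. Uniformity in $\theta$ is proved by considering arbitrary sequences. The norm of $L^2(G\otimes G)$ is $\|\cdot\|_G$, and $(x\otimes y)(v,v')=x(v)y(v')$.

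\subsection{The lemmas to be used}

\begin{lemma}\label{lmart}
Let $D_1,\dots,D_N$ be adapted to a filtration, and let each $D_j$ be symmetric given the past. For $x\in\mathbb R$ and $0<\delta\le1$,
\[
\Pp\Big(\sum D_j>x,\ \max|D_j|\le\delta,\ \Big|\sum D_j^2-1\Big|\le\delta\Big)\le1-\Phi(x)+C\delta^{1/4},
\]
where $C$ is absolute.
\end{lemma}

The next lemma is a case of the boundedness of triangular truncation \citep{GK}. We include a direct proof.

\begin{lemma}\label{ltri}
If $B$ is symmetric with zero diagonal and strictly lower triangular part $B_-$, then $\|B_-^\top B_-\|_F\le4\|B^2\|_F$.
\end{lemma}

\begin{lemma}\label{lform}
Let $Z_i\sim N(0,\Sigma)$ and $v_i\sim G$ be independent, and let Assumption \ref{a3} hold. Write $K_{ij}=K(v_i,v_j)$.

(i) If $\|K\|_G<\infty$, then $\sqrt2(n\tau)^{-1}\sum_{i<j}K_{ij}Z_i^\top Z_j\to N(0,\|K\|_G^2)$ in law.

(ii) If $K$ is bounded and $D_j^0=\sum_{i<j}K_{ij}Z_i^\top Z_j$, with the sum over $i$, then $\max_j|D_j^0|=o_p(n\tau)$ and
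\[
\sum_{i<j}K_{ij}(Z_i^\top Z_j)^2=\tfrac12n^2\tau^2\{\E K_{12}+o_p(1)\},\qquad
\sum_j(D_j^0)^2=\tfrac12n^2\tau^2\{\|K\|_G^2+o_p(1)\}.
\]
With $i\ne j$ in place of $i<j$, the same holds without the factors $\frac12$.

(iii) The matrix $A^0$ with zero diagonal and off-diagonal entries $Z_i^\top Z_j$ has $\|A^0\|_{\op}=o_p(n\tau)$.
\end{lemma}

\begin{lemma}\label{llin}
Suppose Assumption \ref{a1} holds, $\lambda\to0$ and $\|\theta\|\to0$. Fix $L$. Let $f$ be either the constant $1$ or $f(r)=\min\{(\kappa_nr)^{-1},L\}$ with $\kappa_n\to a$, and let $\bar f$ be its limit. Put $V=f(R)U$ and $\Delta=V-\bar f(v)Z$. Then:

(i) $\hat\kappa\to a$ in probability;

(ii) $\|\E V-\E\{s\bar f(v)\}\theta\|=o(\|\theta\|)$;

(iii) $\|\E\Delta\Delta^\top\|_F=o(\tau)+O(\|\theta\|^2)$.

(iv) Suppose also that $\max_j|p\Sigma_{jj}-1|\to0$ and $u=\sqrt p\|\theta\|_\infty\to0$. Let $\tilde V_j$ be $f(R)$ times $\chi_L$ of $\sqrt p$ times the $j$th coordinate of $U$. Then, uniformly in $j$,
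\[
\E\tilde V_j=\mu_L\sqrt p\,\theta_j+o(u),\qquad \E\tilde V_j^2\le\sigma_L^2+o(1),
\]
where $\mu_L=\E\{s\bar f(v)\}\Pp(|\xi|<L)$ and $\sigma_L^2=\E\bar f^2(v)$.
\end{lemma}

For the lower bound we reveal the scales. The sample space consists of pairs $(v_i,Z_i)$, and tests see $X_i=v_iZ_i$. Under the reference law $P_0$, with expectation $\E_0$, the $v_i\sim G$ and $Z_i\sim N(0,\Sigma)$ are independent. Under the alternative $\theta$ we now have $Z_i\sim N(s_i\theta,\Sigma)$ given the scales. In an eigenbasis of $\Sigma$, take the prior
\begin{equation}\label{prior}
\theta_l=c\lambda_l\epsilon_l,\qquad c^2=\frac{\sqrt2\,t}{na^2\tau},
\end{equation}
with independent fair signs $\epsilon_l$. It is supported on $\Theta_2(t)$. For $x\in\mathbb R^n$, the prior mixture of the laws $\bigotimes_iN(x_i\theta,\Sigma)$ has likelihood ratio
\[
\Lambda_x=\prod_l\cosh\Big(c\sum_ix_iZ_{il}\Big)\exp(-c^2\lambda_l\|x\|^2/2).
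\]
For a function $x$ of $v$, we write $\Lambda_x$ for this ratio with $x_i=x(v_i)$. Define
\[
\ell(K)=c^2\sum_{i<j}K(v_i,v_j)Z_i^\top Z_j-\frac{t^2\|K\|_G^2}{2a^4}.
\]

\begin{lemma}\label{llr}
Under Assumption \ref{a3} and $P_0$, the following hold.

(i) If $x\in L^2(G)$, then $\log\Lambda_x=\ell(x\otimes x)+o_p(1)$.

(ii) Let $(o_i,x_i)$ be i.i.d.\ pairs with a fixed law and $\E x_1^2<\infty$, independent of $Z=(Z_i)$. Put $\bar x_i=\E(x_i\mid o_i)$. Then $\E_0|\E_0(\Lambda_x\mid o,Z)-\Lambda_{\bar x}|\to0$.
\end{lemma}

\subsection{Proof of main lemmas}

\subsubsection{Proof of Lemma \ref{lmart}}
\begin{proof}
Replace $D_j$ by $D_j1\{|D_j|\le\delta,\ \sum_{i\le j}D_i^2\le1+\delta\}$. This preserves conditional symmetry and changes nothing on the event of the lemma. For the new sequence put $M_j=\sum_{i\le j}D_i$ and $q_j=1+\delta-\sum_{i\le j}D_i^2\ge0$.

Let $\eta=\delta^{1/4}$. Choose $\varphi:\mathbb R\to[0,1]$ equal to $0$ below $x-\eta$ and to $1$ above $x$, with $|\varphi''|\le C\eta^{-2}$ and $|\varphi'''|\le C\eta^{-3}$. Put $F(y,q)=\E\varphi(y+\sqrt q\,\xi)$. Then $F(M_{j-1},q_{j-1})$ is the average of $F(M_{j-1}+|D_j|\xi,q_j)$ over $\xi$. Given the past and $|D_j|$, the variables $D_j$ and $|D_j|\xi$ have the same first two moments. Taylor's formula and summation over $j$ give
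\[
\E F(M_N,q_N)\le F(0,1+\delta)+C\eta^{-3}\E\sum|D_j|^3\le1-\Phi(x)+C(\eta+\delta\eta^{-3}).
\]
On the event of the lemma, $\varphi(M_N)=1$ and $q_N\le2\delta$, so $F(M_N,q_N)\ge1-C\delta\eta^{-2}$. Since $F\ge0$, the claim follows.
\end{proof}

\subsubsection{Proof of Lemma \ref{ltri}}
\begin{proof}
Write $B^2=J+S$, with $J=B_-^2+(B_-^\top)^2$ and $S=B_-^\top B_-+B_-B_-^\top$. Let $x=\|B_-^2\|_F^2=\tr(B_-^\top B_-B_-B_-^\top)$. The two summands of $J$ have disjoint supports, so $\|J\|_F^2=2x$. By the Cauchy--Schwarz inequality, $\|S\|_F^2=2\|B_-^\top B_-\|_F^2+2x\ge4x$. Hence $\|B^2\|_F\ge(1-2^{-1/2})\|S\|_F\ge\|B_-^\top B_-\|_F/4$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lform}}
\begin{proof}
(i) Given the scales, the sum equals $\sum_l\lambda_lQ_l$. The $Q_l$ are i.i.d.\ centered Gaussian quadratic forms, with variance $\sum_{i<j}K_{ij}^2$ and kurtosis at most $15$. Assumption \ref{a3} gives Lyapunov's condition. Also $\binom n2^{-1}\sum_{i<j}K_{ij}^2\to\|K\|_G^2$ in probability, by truncation and Chebyshev's inequality.

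(ii) We have $\E(Z_1^\top Z_2)^2=\tau^2$ and $\E(Z_1^\top Z_2)^4\le9\tau^4$. Given the scales, $D_j^0$ is distributed as $(\sum_iK_{ij}^2)^{1/2}Z_1^\top Z_2$. So $\sum_j\E(D_j^0)^4=O(n^3\tau^4)$, which bounds the maximum. The first sum has variance $O(n^3\tau^4)$, because terms with disjoint indices are independent.

Applied to $K^2$, this handles the diagonal terms of $\sum_j(D_j^0)^2$. The other terms are $K_{ij}K_{i'j}(Z_i^\top Z_j)(Z_{i'}^\top Z_j)$ with $i\ne i'$. By symmetry, two of them are orthogonal unless they share the pair $\{i,i'\}$. In that case their product has mean $O(\tr\Sigma^4)$ if their indices $j$ differ, and $O(\tau^4)$ otherwise. Their sum thus has second moment $O(n^4\tr\Sigma^4+n^3\tau^4)=o(n^4\tau^4)$. The argument for $i\ne j$ is the same.

(iii) In $\E\tr(A^0)^4$, each term with four distinct indices equals $\tr\Sigma^4$. The other $O(n^3)$ terms are at most $9\tau^4$ each.
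\end{proof}

\subsubsection{Proof of Lemma \ref{llin}}
\begin{proof}
If $\lambda\le\lambda_*$, concavity of the logarithm gives, for all $y\in\mathbb R^p$ and $x>0$,
\[
\E e^{-x\|Z+y\|^2}\le\prod_l(1+2x\lambda_l)^{-1/2}\le(1+2x\lambda_*)^{-1/(2\lambda_*)} .
\]
Integrating against $x^{q/2-1}dx$ with $\lambda_*<1/q$ shows that $\sup_y\E\|Z+y\|^{-q}=O(1)$ for every fixed $q>0$.

For $x\in[0,1]$ put $Y_x=Z+xs\theta$ and $\omega_x=f(v\|Y_x\|)/\|Y_x\|$. Then $X=vY_1$ and $V=\omega_1Y_1$. For fixed $v$ and $x$ we have $\|Y_x\|\to1$ in probability. Hence $\|Y_x\|^{-1}\to1$ and $\omega_x\to\bar f(v)$ in every $L^q$, with moments bounded uniformly in $v$ and $x$.

(i) Dominated convergence gives $\E|R^{-1}-s|\to0$. Now apply the law of large numbers to the $s_i$.

(ii) Fix $v$. The map $\psi(y)=f(v\|y\|)y/\|y\|$ is odd, so $\E\psi(Z)=0$. It is absolutely continuous along the segment $(Y_x)$, which almost surely avoids the origin. Since $|rf'(r)|\le L$,
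\[
\E(V\mid v)=s\int_0^1\E\Big\{\omega_x\theta+b_x\frac{Y_xY_x^\top\theta}{\|Y_x\|^3}\ \Big|\ v\Big\}dx,\qquad|b_x|\le2L .
\]
For a unit vector $e$, the conditional mean of $(e^\top Y_x)^2/\|Y_x\|^3$ is at most $C\min(1,\lambda+s^2\|\theta\|^2)$. The second term therefore contributes $o(\|\theta\|)$ after integration over $v$. The first gives the stated limit.

(iii) We have $\Delta=\{\omega_1-\bar f(v)\}Z+\omega_1s\theta$. For positive semidefinite $Q$ with $\|Q\|_F=1$, we have $\E(Z^\top QZ)^2\le3\tr^2(Q\Sigma)\le3\tau^2$. Thus
\[
\E\Delta^\top Q\Delta\le2\sqrt3\,\tau\,[\E\{\omega_1-\bar f(v)\}^4]^{1/2}+2\E(\omega_1^2s^2)\|\theta\|^2=o(\tau)+O(\|\theta\|^2).
\]
Take the supremum over $Q$.

(iv) Apply the argument of (ii) to the odd function $f(v\|y\|)\chi_L(\sqrt p\,y_j/\|y\|)$. Its derivative at $Y_x$ in the direction $\theta$ is
\[
\omega_x\,1\{\sqrt p\,|Y_{xj}|<L\|Y_x\|\}\sqrt p\,\theta_j+b_x'\,Y_x^\top\theta/\|Y_x\|^2,\qquad|b_x'|\le2L^2 .
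\]
Since $\|\theta\|\le u$, the second term has conditional mean at most $C(\sqrt\lambda+su)u$ in absolute value. Multiplied by $s$ and integrated, this is $o(u)$, because $\E s^2<\infty$. For fixed $v$ and $x$, the variable $\sqrt p\,Y_{xj}/\|Y_x\|$ converges in law to $\xi$, uniformly in $j$. Dominated convergence gives the mean. It also gives $\E\tilde V_j^2\to\sigma_L^2\E\chi_L^2(\xi)\le\sigma_L^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{llr}}
\begin{proof}
(i) Given the scales, the variables $y_l=c\sum_ix_iZ_{il}$ are independent $N(0,\pi_l)$, where $\pi_l=c^2\lambda_l\sum_ix_i^2$. In probability, $\max_l\pi_l\to0$ and $\sum_l\pi_l^2\to2t^2\|x\otimes x\|_G^2/a^4$. Since $|\log\cosh y-y^2/2+y^4/12|\le Cy^6$,
\[
\log\Lambda_x=\tfrac12\sum_l(y_l^2-\pi_l)-\tfrac14\sum_l\pi_l^2+o_p(1).
\]
The first term equals $c^2\sum_{i<j}x_ix_jZ_i^\top Z_j+\frac12c^2\sum_ix_i^2(\|Z_i\|^2-1)$. The last sum, with its coefficient, has conditional mean zero and conditional variance $O(n^{-2}\sum_ix_i^4)$. This is $o_p(1)$ because $\max_ix_i^2=o_p(n)$.

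(ii) For fixed $x,y\in\mathbb R^n$,
\[
\E_0\Lambda_x\Lambda_y=\Psi(x^\top y):=\prod_l\cosh(c^2\lambda_l\,x^\top y)\le\exp\{t^2(x^\top y)^2/(n^2a^4)\}.
\]
Moreover, $\Psi(x^\top y)\to\exp(t^2r^2/a^4)$ whenever $x^\top y/n\to r$. Let $J(x)$ be the indicator of $\|x\|^2\le n(1+\E x_1^2)$, and let $x'$ be a conditionally independent copy of $x$ given $o$. The second moment of $\E_0\{\Lambda_xJ(x)\mid o,Z\}-\Lambda_{\bar x}J(\bar x)$ is
\[
\E\big\{\Psi(x^\top x')J(x)J(x')-2\Psi(x^\top\bar x)J(x)J(\bar x)+\Psi(\bar x^\top\bar x)J(\bar x)\big\}.
\]
The integrand is bounded. The three inner products, divided by $n$, all converge to $\E\bar x_1^2$, and the indicators converge to one. So the second moment tends to zero. Removing the indicators costs $\Pp\{J(x)=0\}+\Pp\{J(\bar x)=0\}\to0$ in $L^1$.
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{tmax}}
\begin{proof}
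(i) Under $\N_2$, each sign in Step 2 is fair given all earlier observations, so the number of positive signs is binomial. For $\phi^0_{MAX}$ the selection uses only directions, and the same argument applies under $\N_3$.

(ii) The pilot is independent of the other observations. By Lemma \ref{llin}(i), we may treat $\hat\kappa$ as a deterministic sequence tending to $a$. Let $n'=n-n_0-n_1\sim n$, and note that $u\sim\{2r\log p/(na^2)\}^{1/2}\to0$.

As $L\to\infty$, $\mu_L^2/(a^2\sigma_L^2)$ tends to $\rho$ for $\phi_{MAX}$ and to $1$ for $\phi^0_{MAX}$. For large $L$ we can thus choose $\varepsilon>0$ such that $x=(1+\varepsilon)\sigma_L\sqrt{2\log p/n}$ satisfies $\lim x/u<\mu_L$. The summands of $S_j$ are bounded and $x\to0$. Bernstein's inequality and a union bound therefore give $\max_j|S_j-\E S_j|\le n'x$ with probability tending to one.

At a coordinate where $|\theta_j|$ is largest, Lemma \ref{llin}(iv) and $n^{-1/2}=o(u)$ give $|S_j|/n'=\mu_Lu+o_p(u)$. Consequently, with probability tending to one,
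\[
\mu_L\hat\epsilon\sqrt p\,\theta_{\hat\jmath}\ge|S_{\hat\jmath}|/n'-x-o(u)\ge c_1u
\]
for a constant $c_1>0$. On this event the signs in Step 2 are conditionally i.i.d., and each is positive with probability $\E\Phi(s\hat\epsilon\theta_{\hat\jmath}\Sigma_{\hat\jmath\hat\jmath}^{-1/2})\ge\frac12+c_2u$, where $c_2>0$. Since $n_1u^2\to\infty$, the sign test rejects with probability tending to one.

(iii) Let $\Sigma=I_p$ and $u^2=2r\log p/(na^2)$. Let $\theta$ be $u$ times a uniformly chosen coordinate vector, and write $Z_i=X_i/v_i$. For $M\ge0$, put $o_i=s_i1\{s_i>M\}$ and $\bar s_i=\E(s_i\mid o_i)$. Given $o$, the likelihood ratio of $Z$ with respect to independent standard normals is
\[
\Lambda=\frac1p\sum_j\prod_il_i(Z_{ij}),\qquad l_i(z)=\E(e^{us_iz-u^2s_i^2/2}\mid o_i).
\]
Fix $q\in(1,2)$. With expectations over $\xi$ only, we claim that
\[
\log\E l_i^q(\xi)\le\tfrac12q(q-1)u^2\bar s_i^2+C_Mu^3 .
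\]
If $o_i>0$, the first term on the right is the exact value. If $o_i=0$, then $s_i\le M$, and
\[
\E(l_i-1)=0,\qquad\E(l_i-1)^2=u^2\bar s_i^2+O(u^4),\qquad\E|l_i-1|^3=O(u^3).
\]
The claim then follows from $|(1+y)^q-1-qy-q(q-1)y^2/2|\le C|y|^3$ for $y\ge-1$.

For independent centered variables, $\E|\sum Y_j|^q\le2\sum\E|Y_j|^q$ \citep{vBE}. Since $nu^3=o(\log p)$, this gives
\[
\E_0(|\Lambda-1|^q\mid o)\le p^{(q-1)(qr\E\bar s_1^2/a^2-1)+o_p(1)}.
\]
If $r\E\bar s_1^2<a^2$, take $q$ close to one. The laws of $(o,Z)$ under the mixture and under $P_0$ then have total variation distance tending to zero.

With $M=0$ we have $o=s$, and the condition is $r\rho<1$. This proves the first claim, because $P_0$ induces a law in $\N_0$. If $r<1$, the condition holds for large $M$, since $\E\bar s_1^2\to a^2$. Draw $Z$ from $P_0$, and then draw $(v_i)$ from its conditional law given $Z$ under the mixture. The law of $(v_iZ_i)$ belongs to $\N_3$, and its total variation distance from the mixture tends to zero.
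\end{proof}

\subsubsection{Proof of Theorem \ref{tlow}}
\begin{proof}
Under the prior (\ref{prior}), the alternative has density $\Lambda_s$ with respect to $P_0$. By Lemma \ref{llr}(i), $\log\Lambda_s=\ell(s\otimes s)+o_p(1)$. Fix $M>0$ and put
\[
\tilde s=\min(s,M),\qquad m=\tilde s-\E\tilde s,
\]
so that $\E m=0$ and $|m|\le M$. For each $k$ we construct a density $\Lambda^{(k)}$ under which the law of $(X_i)$ is a mixture of members of $\N_k$, and such that
\begin{equation}\label{imit}
\log\Lambda^{(k)}=\ell(K_k)+o_p(1)\quad\text{under }P_0 .
\end{equation}

\emph{The class $\N_0$.} Take $\Lambda^{(0)}=1$ and $K_0=0$.

\emph{The class $\N_1$.} Given $v_i$, let $\zeta_i\in\{-1,1\}$ have mean $m(v_i)/M$. With an independent standard normal $\xi_i$, put $\eta_i=M\sqrt{\pi/2}\,|\xi_i|\zeta_i$. Marginally $\zeta_i$ is fair, so
\[
\eta_i\sim N(0,\pi M^2/2),\qquad\E(\eta_i\mid v_i)=m(v_i).
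\]
Given $\theta$, let $Z_i=Z_i'+\eta_i\theta$ with independent $Z_i'\sim N(0,\Sigma)$. The pairs $(v_i,Z_i)$ are i.i.d., and $Z_i\sim N(0,\Sigma+\frac\pi2M^2\theta\theta^\top)$. Hence the $X_i=v_iZ_i$ are i.i.d.\ with elliptical directions. Mixing over (\ref{prior}) gives the density $\Lambda^{(1)}=\E_0(\Lambda_\eta\mid v,Z)$. Lemma \ref{llr}(ii), with $o_i=v_i$, and Lemma \ref{llr}(i) yield (\ref{imit}) with $K_1=m\otimes m$.

\emph{The class $\N_2$.} Put $y_j=c^2Z_j^\top\sum_{i<j}\tilde s(v_i)Z_i$ and
\[
\Lambda^{(2)}=\prod_{j}\Big[1+m(v_j)\,y_j\,1\{|y_j|\le1/(2M)\}\Big].
\]
Each factor is positive and integrates to one over $v_j$. So $\Lambda^{(2)}$ is the density of the following scheme. Draw $Z_j\sim N(0,\Sigma)$ independently of the past, and then draw $v_j$ from $G$ reweighted by the $j$th factor. The direction $U_j$ is symmetric and independent of the past, so the law is in $\N_2$. By Lemma \ref{lform}(ii), under $P_0$,
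\[
\max_j|y_j|\to0,\qquad\sum_jm^2(v_j)y_j^2\to t^2\|\tilde s\otimes m\|_G^2/a^4
\]
in probability. Expanding the logarithm gives (\ref{imit}) with $K_2=\tilde s\otimes m$.

\emph{The class $\N_3$.} Take $\Lambda^{(3)}=\Lambda_s/\E_0(\Lambda_s\mid Z)$. Under this density $Z$ has the same law as under $P_0$, so the law of $(X_i)$ is in $\N_3$. Lemma \ref{llr}(ii), with constant $o_i$, and Lemma \ref{llr}(i) show that $\log\E_0(\Lambda_s\mid Z)=\ell(a^2)+o_p(1)$. The kernel $K_3=s\otimes s-a^2$ is orthogonal to constants, so $\ell(s\otimes s)-\ell(a^2)=\ell(K_3)$. This is (\ref{imit}).

\emph{The power bound.} By Lemma \ref{lform}(i) and the Cram\'er--Wold device, $(\log\Lambda_s,\log\Lambda^{(k)})$ converges under $P_0$ to a normal pair $(Y,Y')$ with
\[
\E e^{Y}=\E e^{Y'}=1,\qquad\Var(Y-Y')=d^2,\qquad d=t\|s\otimes s-K_k\|_G/a^2>0 .
\]
For every $\kappa>0$,
\[
\inf_{\Theta_2(t)}\E_\theta\phi\le\E_0\phi\Lambda_s\le\kappa\,\E_0\phi\Lambda^{(k)}+1-\E_0\min(\Lambda_s,\kappa\Lambda^{(k)}).
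\]
By the level condition and Fatou's lemma, the upper limit is at most $\kappa\alpha+\E(e^Y-\kappa e^{Y'})_+$. Under the measure with density $e^{Y'}$, the difference $Y-Y'$ is $N(-d^2/2,d^2)$. With $\kappa=\exp(dz_\alpha-d^2/2)$, the bound equals $\Phi(-z_\alpha+d)$.

Finally let $M\to\infty$, so that $\tilde s\to s$ and $m\to s-a$ in $L^2(G)$. For $k=0,1,2,3$, the kernel $s\otimes s-K_k$ tends to
\[
s_1s_2,\qquad a(s_1+s_2-a),\qquad as_1,\qquad a^2,
\]
respectively. Their norms are $a^2e_k$.
\end{proof}

\subsubsection{Proof of Theorem \ref{tsize}}
\begin{proof}
Let $k\in\{0,2,3\}$. The variable $D_j$ is symmetric given the past, where the past is generated by the observations for $k=0,2$ and by the directions for $k=3$. In each case $\hat\sigma$ is determined by the past at time $n_0$. Apply Lemma \ref{lmart} to $D_j/\hat\sigma$.

Now let $k=1$. All constants are absolute, and we may assume $\delta\le1/5$.

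\emph{Reduction to fair signs.} Write $U_i=\epsilon_iu_i$, where the first nonzero coordinate of $u_i$ is positive. By symmetry, $\epsilon_i$ is a fair sign independent of $u_i$. Using conditional quantile functions, represent $R_i$ as a function of $U_i$ and an independent uniform variable. Condition on the pilot, on the $u_i$ and on these uniform variables. Only the independent signs $\epsilon_i$ remain random, and
\[
g_i=x_i+y_i\epsilon_i
\]
for constants with $|x_i|,|y_i|\le2L$.

The norms of $A$ do not depend on the signs. We may therefore assume that $A\ne0$ and that the third condition in (\ref{test1}) holds. The constant matrix $\bar A_{ij}=\epsilon_i\epsilon_jA_{ij}/\|A\|_F$ has $\|\bar A\|_F=1$, and $\gamma=\|\bar A\|_{\op}$ satisfies $L^2\gamma\le\delta^3$. Its rows satisfy $\sum_j\|\bar A_j\|^4\le\gamma^2$. Put
\[
b=\bar Ay,\qquad B=\diag(x)\bar A+\bar A\,\diag(x),\qquad\eta=\bar A\,\diag(x)\epsilon,\qquad c=b+B_-\epsilon .
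\]
Then $\epsilon_jH_j/\|A\|_F=b_j+\eta_j$, and
\[
T:=\frac{2T_1}{\|A\|_F}=\sum_j\epsilon_jc_j,\qquad V:=\frac{\hat V}{\|A\|_F^2}=\|b+\eta\|^2+\sum_{i,j}g_ig_j\bar A_{ij}^2 .
\]
Note that $c_j$ depends only on the signs before $j$.

\emph{Moment bounds.} Both $V$ and $\|c\|^2$ have mean $\sigma^2=\|b\|^2+\frac12\|B\|_F^2$. For any matrix $Q$,
\begin{equation}\label{quad}
\Var\|b+Q\epsilon\|^2\le4\|Q^\top b\|^2+2\|Q^\top Q\|_F^2 .
\end{equation}
With $Q=\bar A\,\diag(x)$, this is at most $CL^4\gamma^2(1+\sigma^2)$. Changing $\epsilon_i$ changes the second sum in $V$ by at most $CL^2\|\bar A_i\|^2$. By the Efron--Stein inequality, that sum has variance at most $CL^4\gamma^2$. Hence
\[
\Var V\le C\delta^6(1+\sigma^2).
\]
By Lemma \ref{ltri}, $\|B_-^\top B_-\|_F\le4\|B\|_{\op}\|B\|_F\le C\delta^3$. Since $\|B_-^\top b\|^2\le\|B_-^\top B_-\|_F\|b\|^2$, inequality (\ref{quad}) gives
\[
\Var\|c\|^2\le C\delta^3(1+\sigma^2).
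\]
Fourth moments of sums of signs give $\sum_j\E\{\eta_j^4+(B_-\epsilon)_j^4\}\le CL^4\gamma^2\le C\delta^6$.

\emph{Conclusion.} Rejection requires $V\ge1$. If $\sigma^2<1/2$, this has probability at most $C\delta^6$. Otherwise the moment bounds show that, outside an event of probability $C\delta$,
\[
|V-\sigma^2|\le\delta\sigma^2,\qquad\big|\|c\|^2-\sigma^2\big|\le\delta\sigma^2,\qquad\|\eta\|_\infty\le\delta,\qquad\|B_-\epsilon\|_\infty\le\delta .
\]
If these hold and the test rejects, the last condition in (\ref{test1}) gives
\[
\|c\|_\infty\le\|b+\eta\|_\infty+2\delta\le\delta V^{1/2}+2\delta\le5\delta\sigma .
\]
Also $T/\sigma>\min\{z_\alpha\sqrt{1-\delta},z_\alpha\sqrt{1+\delta}\}$, and the normal tail probability at this point is at most $\alpha+C\delta$. Lemma \ref{lmart}, applied to $\epsilon_jc_j/\sigma$ with $5\delta$ in place of $\delta$, completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{tpow}}
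\begin{proof}
Here $Z_i$ is as in Assumption \ref{a1}, and $\|\theta\|^2=O(\tau/n)$. When analyzing the observations in $I$, we again treat $\hat\kappa$ as a deterministic sequence tending to $a$. For any fixed function $h$ that is affine in each argument, put
\[
K_{ij}=h(\bar w_i,\bar w_j),\qquad E_{ij}=h(w_i,w_j)U_i^\top U_j-K_{ij}Z_i^\top Z_j .
\]
The first term of $E_{ij}$ is a linear combination of inner products of the vectors $V$ in Lemma \ref{llin}. That lemma gives $\|\E V\|^2=O(\tau/n)$, $\|\E\Delta\Delta^\top\|_F=o(\tau)$, $\|\E VV^\top\|_F=O(\tau)$ and $\|\E VV^\top\|_{\op}=o(\tau)$. For independent vectors, $\E(Y^\top Y')^2=\tr(\E YY^\top\,\E Y'Y'^\top)$. It follows that
\begin{gather*}
\E E_{ij}=\{\E(K_{12}s_1s_2)+o(1)\}\|\theta\|^2,\qquad\E E_{ij}^2=o(\tau^2),\\
\E\{\E(E_{ij}\mid v_i,Z_i)\}^2+\E\{\E(E_{ij}\mid v_j,Z_j)\}^2=o(\tau^2/n).
\end{gather*}
Therefore
\begin{equation}\label{err}
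\Var\sum_{i<j}E_{ij}=o(n^2\tau^2),\qquad\E\sum_{i\ne j}E_{ij}^2=o(n^2\tau^2),\qquad\E\sum_j\Big(\sum_iE_{ij}\Big)^2=o(n^2\tau^2),
\end{equation}
where the inner sum may run over $i<j$ or over $i\ne j$.

Take $h=h_k$. The first bound in (\ref{err}) and Lemma \ref{lform}(i) give
\begin{equation}\label{clt}
\frac{\sqrt2\,T_k}{n\tau}\to N\big(t\,\E(K_{12}s_1s_2)/a^2,\ \E K_{12}^2\big)\quad\text{in law}.
\end{equation}
The other two bounds in (\ref{err}) transfer parts (ii) and (iii) of Lemma \ref{lform} to the observed statistics, as follows.

For $k\in\{0,2,3\}$, we obtain $\max_j|D_j|=o_p(n\tau)$ and $\sum_jD_j^2=\frac12n^2\tau^2\{\E K_{12}^2+o_p(1)\}$. In the pilot, replacing $\hat\kappa$ by $a$ changes all weights by $o_p(1)$ uniformly. The bound $\E E_{ij}^2=o(\tau^2)$ and Lemma \ref{lform}(ii), with $n_0$ observations, then show that $\hat\sigma^2$ has the same expansion as $\sum_jD_j^2$. So the checks in (\ref{testk}) hold with probability tending to one.

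For $k=1$, use the functions $h=1$, $h=2x-1$ and $h=2y-1$. With $\bar g=2\bar w_1-1$, we obtain
\begin{gather*}
\|A\|_F^2=n^2\tau^2\{1+o_p(1)\},\qquad\|A\|_{\op}=o_p(n\tau),\qquad\max_j|H_j|=o_p(n\tau),\\
\hat V=n^2\tau^2\{\E\bar g^2+(\E\bar g)^2+o_p(1)\}=2n^2\tau^2\{\E h_1^2(\bar w_1,\bar w_2)+o_p(1)\}.
\end{gather*}
As $L\to\infty$, $\E h_1^2(\bar w_1,\bar w_2)\to2\rho-1\ge1$. For large $L$, the checks in (\ref{test1}) thus hold with probability tending to one.

In all four cases, (\ref{clt}) now gives the stated power. As $L\to\infty$, $\bar w_i\to s_i/a$ in $L^2$. Both $\E(K_{12}s_1s_2)/a^2$ and $\E K_{12}^2$ then tend to $\rho^2$, $2\rho-1$, $\rho$ and $1$ for $k=0,1,2,3$, respectively. Hence $e_{k,L}\to e_k$.
\end{proof}

\end{document}
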